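# Merton's problem with wealth-dependent utility has a regular equilibrium under a leverage bound, but may have none without one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an investor in a Black–Scholes market whose utility of terminal wealth depends on her current wealth. Utility is increasing, and relative risk aversion is bounded together with all its derivatives in logarithmic variables. If short sales are excluded and leverage is bounded, we prove that the extended HJB system has a classical solution on every horizon. The resulting equilibrium is unique among regular equilibria whose stock weight is bounded away from zero. Neither concavity nor smallness is assumed, and non-degeneracy of the volatility is part of the conclusion. Without the leverage bound, existence fails. For every horizon we construct strictly concave utilities, arbitrarily close in marginal utility to a time-consistent one, for which no equilibrium has a continuous auxiliary function.

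**AMS MSC2020:** 35K55; 49L12; 91A15; 91G10; 93E20.

**Keywords:** Endogenous habit formation, Extended HJB system, Merton's problem, Regular equilibrium, Time-inconsistent stochastic control.

## 1 Introduction

Let $X^{\bf u}$ be the wealth generated by a portfolio rule ${\bf u}$ in a Black–Scholes market. Suppose that an investor with wealth $x$ at time $t$ ranks such rules by

$$J(t,x,{\bf u}):=\mathbb E_{t,x}\left[F(x,X^{\bf u}_T)\right].\tag{1}$$

When $F$ ignores its first argument, this is the problem of Merton [18]. Otherwise the investor changes her mind whenever her wealth moves and, following Strotz [22], one looks for an equilibrium between her successive selves.

Problem (1) is the first motivating example of Lindensjö [15], where it represents endogenous habit formation. That paper shows that a regular equilibrium must solve the extended HJB system of Björk, Khapko and Murgoci [2], whose verification theorem gives the converse. Both results take regularity as a hypothesis. Finding conditions on the data that guarantee it is posed as an open problem in [2].

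We give two answers for (1), for increasing utilities with smooth and bounded relative risk aversion (Assumption 2.1).

- If the stock weight is restricted to $[0,K]$, for any finite $K>0$, a regular equilibrium exists on every horizon. Its stock weight is bounded away from zero, and it is the only regular equilibrium with this property (Theorem 3.9).
- If leverage is unrestricted, there may be no regular equilibrium, and not even a continuous one, although every self is strictly risk averse. Such examples exist on every horizon. They can be found arbitrarily close, in marginal utility, to any time-consistent utility in our class whose relative risk aversion is bounded below by a positive constant (Theorem 3.15).

Wealth-dependent preferences have been treated in special cases, such as the mean-variance criterion of [3], and by expansion around constant risk aversion [5]. In the general theory, Yong [24] proved well-posedness for uncontrolled volatility, and Possamaï and Rodriguez Polo [20] characterize state-dependent equilibria by BSDEs. With controlled volatility and dependence on the initial state, Lei and Pun [13] obtain local solutions, and global ones conditionally on an a priori estimate.

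The closest global result is due to Lü, Ma and Wang [16]. It requires uniform ellipticity and preferences that depend only on the initial time; see [16, Remark 3.1]. Both requirements fail for (1). For degenerate problems with non-exponential discounting, the same authors construct set-valued solutions and give an example with no continuous equilibrium [17]. Our non-existence result has a different cause, since it disappears under any leverage bound.

Section 2 contains the model. In Section 3.1 we prove existence. We impose an artificial lower bound $1/\Gamma$ on the stock weight and show that the effective risk aversion is then at most $C\Gamma^{3/4}$, so that the bound is inactive for large $\Gamma$. Section 3.2 contains the counterexample and Section 3.3 treats several stocks. We do not determine whether the counterexample has a discontinuous equilibrium.

### 1.1 Two kinds of wealth dependence

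**Wealth-dependent risk aversion:** Let $F(y,x)=\int_1^x r^{-\gamma(y)}dr$. Theorem 3.9 applies whenever $z\mapsto\gamma(e^z)$ and all its derivatives are bounded, however large the bounds are. We do not know whether the leverage bound is needed for this family when $\inf\gamma>0$.

**A moving reference point:** Add a small smoothed kink to a standard utility function. Place it just above a threshold when current wealth is above that threshold, and just below it otherwise. This is the example of Section 3.2. Informally, the two kinks trap wealth between them. For some horizons the trap holds although every self would gain from a large bet, and it cannot then give way gradually.

## 2 Problem formulation

The market has zero interest rate and one stock with drift $\mu>0$ and volatility $\sigma>0$. We multiply time by $\mu^2/\sigma^2$ and the stock weight by $\sigma^2/\mu$. Wealth then follows

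$$dX_s={\bf u}(s,X_s)X_s\,(ds+dW_s),\qquad X_t=x>0,\tag{2}$$

where $W$ is a Wiener process. Controls take values in a set $U$. We say that leverage is *bounded* if $U=[0,K]$ with $0<K<\infty$, and *unrestricted* if $U=[0,\infty)$ or $U=\mathbb R$.

**Assumption 2.1.** $F(y,x)$ is smooth on $(0,\infty)^2$ and $F_x>0$. As a function of $(\log y,\log x)$, the relative risk aversion $R:=-xF_{xx}/F_x$ is bounded and has bounded derivatives of all orders.

No sign is imposed on $R$.

**Definition 2.2.** A Borel function ${\bf u}:[0,T]\times(0,\infty)\to U$ is *admissible* if, for all initial data, (2) has a unique strong solution, which is positive and Markov, and $F(y,X_T^{\bf u})$ is integrable for every $y$. Its *auxiliary function* is

$$f(t,x,y)=f^y(t,x):=\mathbb E_{t,x}[F(y,X^{\bf u}_T)].$$

**Definition 2.3 (Equilibrium).** Let $\hat{\bf u}$ be admissible with auxiliary function $f$, and put $V(t,x):=f(t,x,x)$. We call $\hat{\bf u}$ an *equilibrium* if, for all $t<T$, $x>0$ and all bounded admissible ${\bf u}$,

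$$\liminf_{h\searrow0}\frac{V(t,x)-\mathbb E_{t,x}\left[f^x(t+h,X^{\bf u}_{t+h})\right]}{h}\ge0.\tag{3}$$

The expectation in (3) is the payoff from using ${\bf u}$ until $t+h$ and $\hat{\bf u}$ afterwards. For bounded leverage this is the definition of [2, 15]. For unrestricted leverage it allows fewer deviations, which makes a non-existence result stronger.

**Definition 2.4.** An equilibrium is *continuous* if every $f^y$ is continuous on $[0,T]\times(0,\infty)$. It is *regular* if, in addition, $\hat{\bf u}$ is continuous and $V$ and every $f^y$ are $C^{1,2}$ for $t<T$.

Compared with the regularity of [15], we have added continuity at $t=T$ and omitted some integrability conditions, which will not be needed.

## 3 The main results

Put ${\bf A}^u:=\partial_t+ux\partial_x+\frac12u^2x^2\partial_x^2$. A superscript on $f$ is held fixed under differentiation. Since $V(t,x)=f(t,x,x)$, the system of [2, 15] reduces to the following.

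**Definition 3.1 (Extended HJB system).** For $t<T$ and $x,y>0$,

$${\bf A}^{\hat{\bf u}(t,x)}f^y(t,x)=0,\qquad f^y(T,x)=F(y,x),\tag{4}$$

$$\sup_{u\in U}{\bf A}^uf^x(t,x)=0.\tag{5}$$

We first record a one-sided version of the necessity argument in [15]. *Polynomial growth* means a bound $C(x^N+x^{-N})$ that is uniform in time.

**Lemma 3.2.** Consider an equilibrium and a point $(t,x)$ with $t<T$. Suppose that the negative part of $f^x$ has polynomial growth and that, as $h\searrow0$ and $k\to0$,

$$f^x(t+h,x+k)\ge V(t,x)+c_0h+c_1(h)k+\tfrac12c_2k^2+o(h+k^2),\tag{6}$$

with $c_1$ continuous. Then $c_0+uxc_1(0)+\frac12u^2x^2c_2\le0$ for every $u\in U$.

*Proof.* Under the constant control $u$, the increment $k=X_{t+h}-x$ has mean $uxh+o(h)$ and second moment $u^2x^2h+o(h)$. It lies outside any fixed neighbourhood of $0$ with probability $O(h^n)$ for every $n$. Now insert (6) into (3). $\square$

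**Remark 3.3.** A regular equilibrium with a bounded control satisfies (4), because $f^y(s,X_s)$ is a martingale. It then satisfies (5) by Lemma 3.2. This is the theorem of [15] in our setting.

Conversely, suppose that a bounded admissible control and its auxiliary function solve (4)–(5), and that the derivatives in (4) are continuous and of polynomial growth. By Itô's formula, the numerator in (3) equals $-\mathbb E\int_t^{t+h}{\bf A}^{\bf u}f^x(s,X^{\bf u}_s)ds$. By (5) and continuity this is at least $-o(h)$. Hence the control is an equilibrium, as in [2].

The next lemma is the coincidence argument of Karlin and McGregor [8].

**Lemma 3.4.** Let $X$ be a one-dimensional Markov process with continuous paths. Let $\mathcal D(t,x_1,\dots,x_n)$ be a linear combination of determinants $\det[g_i(t,x_j)]$, where each $g_i$ is continuous and has the form $g_i(t,x)=\mathbb E_{t,x}[\varphi_i(X_T)]$. If $\mathcal D\ge0$ on $\{x_1<\dots<x_n\}$ at $t=T$, then the same holds for all $t$.

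*Proof.* Along $n$ independent copies of $X$, the function $\mathcal D$ is a continuous martingale. It vanishes when two copies meet. Stop at the first meeting or at $T$. $\square$

In particular, taking expectations preserves monotonicity. With $n=3$ we also see that $\mathbb E_{t,x}[\varphi(X_T)]$ is a convex function of $\mathbb E_{t,x}[X_T]$ whenever $\varphi$ is convex and the latter expectation is strictly increasing in $x$.

### 3.1 Bounded leverage

In this section we use the time to maturity $\tau=T-t$ and log-wealth $z$. The variable $y$ also denotes log-wealth, and $Q:=[0,T]\times\mathbb R$.

A positive affine transformation of each $F(y,\cdot)$ does not affect (3). We may therefore assume $F(y,y)=0$ and $F_z(y,z)=\exp\int_y^z(1-R)$. With $\kappa:=1+\sup|1-R|$,

$$F_z\ge e^{-\kappa|z-y|},\qquad|\partial_z^i\partial_y^jF|\le C_{ij}e^{\kappa|z-y|}.\tag{7}$$

Fix $\delta:=1/20$. Let $\Gamma\ge\max(2,2/K)$ and let $\pi:Q\to[1/\Gamma,K]$ be continuous. **Constants $C$ depend only on $F$, $K$ and $T$.** Constants $C_\Gamma$ may also depend on $\Gamma$.

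Put $a:=\pi^2/2$ and $b:=\pi-a$, so that $|b|\le C\sqrt a$. Let $\mathcal T\varphi(\tau,z)$ be the expectation of $\varphi$ at terminal log-wealth under $\pi$. It is well defined by [21, Chapter 7]. If $\pi$ is Hölder continuous, $\mathcal T\varphi$ is the classical solution of

$$w_\tau=aw_{zz}+bw_z,\qquad w(0,\cdot)=\varphi.\tag{8}$$

We write $C^\beta$ and $C^{2+\beta}$ for the parabolic Hölder spaces of bounded functions on $Q$. By the Schauder estimates [12, Chapter IV], the local $C^{2+\beta}$ norms of $\mathcal T\varphi$ inherit exponential bounds on $\varphi$ and its derivatives, with constants depending on $\pi$. This justifies the integrations by parts below.

We need two linear estimates with explicit dependence on $\Gamma$. In the first, it is essential that the Hölder exponent is almost of order $1/\Gamma$, although the ellipticity ratio is of order $\Gamma^2$. The proof uses a self-similar barrier of the kind studied in [1].

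**Lemma 3.5.** Let $\pi$ be Hölder continuous and put $\xi:=\mathcal T(\mathrm{id})$.

(i) $\Gamma^{-\delta}/C\le\xi_z\le C\Gamma^\delta$.

(ii) Let $\varphi$ be smooth with exponentially bounded derivatives and $|\varphi'|+|\varphi''|\le e^{\kappa|z-z_0|}$. Then $q:=(\mathcal T\varphi)_z/\xi_z$ satisfies $|q(\tau,z_0)|\le C$ and

$$|q(\tau,z)-q(\tau,z_0)|\le\exp(C\Gamma^{2\delta})\,|z-z_0|^\alpha\quad\text{for }|z-z_0|\le1,$$

where $\alpha=\Gamma^{-1-2\delta}/C\le1/8$.

(iii) If instead $\varphi'\ge e^{-\kappa|z-z_0|}$, then $q(\tau,z_0)\ge1/C$.

*Proof.* (i) Start independent copies of log-wealth at $z$ and $z+r_0$. Let $D$ be their distance, stopped when it reaches $0$. Then $\xi(\tau,z+r_0)-\xi(\tau,z)=\mathbb E[D_\tau]$. Before stopping, $D$ has volatility $\varsigma\in[1/\Gamma,2K]$ and drift of modulus at most $c\varsigma$, where $c=2+K$.

Put $r_*:=\delta/(4c\Gamma)$. Define $\phi_\pm$ by $\phi_\pm(0)=0$ and $\phi_\pm'(r)=(\min(r,1)+r_*)^{\pm\delta}$. Note that $r\phi_\pm'\le4\phi_\pm$. At $D=r<1$, the drift of $\pm\phi_\pm(D)$ is at least

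$$\phi_\pm'(r)\left(\frac{\delta\varsigma^2}{2(r+r_*)}-c\varsigma\right).$$

For $r\le r_*$ this is non-negative. For $r_*\le r<1$, minimizing over $\varsigma$ shows that it is at least $-Cr\phi_\pm'\ge-C\phi_\pm$. The last lower bound also holds for the drift when $r\ge1$. Hence

$$\mathbb E[\phi_+(D_\tau)]\ge\phi_+(r_0)/C,\qquad\mathbb E[\phi_-(D_\tau)]\le C\phi_-(r_0).$$

Since $\phi_+(r)\le2r$ and $\phi_-(r)\ge r/2$, statement (i) follows as $r_0\searrow0$.

(ii) Use $\xi$ as the space variable. Then (8) becomes $w_\tau=\hat aw_{\xi\xi}$ with $\hat a=a\xi_z^2$, and $q=w_\xi$. By (i),

$$\nu^2A\le\hat a\le A,\qquad\xi_z^2\le A,\qquad\text{where }A=C\Gamma^{2\delta},\quad\nu=\Gamma^{-1-2\delta}/C\le1.$$

The coefficients of log-wealth are bounded. Thus $|\xi-z|\le C$, and $g^\pm:=\mathcal Te^{\pm\kappa(\cdot-z_0)}$ satisfy $0\le g^\pm\le Ce^{\kappa|\xi-z_0|}$. By Lemma 3.4 the functions $g^\pm$ are convex in $\xi$, so $|g^\pm_\xi|\le C$ at $\xi_0:=\xi(\tau,z_0)$. The same lemma shows that $g^+-g^-\pm\mathcal T\varphi$ are non-decreasing. Hence $|q(\tau,z_0)|\le C$.

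Likewise $g^++g^-\pm\mathcal T\varphi$ are convex in $\xi$. Therefore $|q_\xi|\le m:=(g^++g^-)_{\xi\xi}$, and $m_\tau=(\hat am)_{\xi\xi}$ weakly. Put $\alpha:=\nu/8$ and

$$\Psi(s,\xi):=s^{-\alpha/2}\phi(\rho),\qquad\phi(\rho):=\int_\rho^\infty e^{-r^2/8}dr,\qquad\rho:=\sqrt{\nu^2+\zeta^2},\qquad\zeta:=\frac{\xi-\xi_0}{\sqrt{As}}.$$

Since $\phi(\rho)\le3e^{-\rho^2/8}$,

$$\begin{aligned}
s^{1+\alpha/2}e^{\rho^2/8}(\Psi_s-\hat a\Psi_{\xi\xi})
&\ge-\frac{3\alpha}2+\frac{\zeta^2}{2\rho}-\frac{\hat a}{A}\frac{\zeta^2}{4\rho}+\frac{\hat a}{A}\frac{\nu^2}{\rho^3}\\
&\ge-\frac{3\alpha}2+\rho\left(\frac14-\frac{\nu^2}{4\rho^2}+\frac{\nu^4}{\rho^4}\right)\ge-\frac{3\alpha}2+\frac\nu5\ge0.
\end{aligned}$$

For $0<l\le1$, the integral $\int m(\tau',\xi)\Psi(\tau+l^2-\tau',\xi)\,d\xi$ is therefore non-increasing in $\tau'\in[0,\tau]$. At $\tau'=0$ it is at most $e^{CA}$, because $m(0,\xi)\le Ce^{\kappa|\xi-\xi_0|}$. At $\tau'=\tau$ it is at least $\phi(\sqrt2)\,l^{-\alpha}\int_{|\xi-\xi_0|\le\sqrt Al}m\,d\xi$. Taking $l=|z-z_0|$ proves (ii).

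(iii) For $c>0$ we have $\varphi'\ge2c-c^2e^{\kappa|z-z_0|}$. Preservation of monotonicity gives $q\ge2c-c^2(g^+-g^-)_\xi$, which at $z_0$ is at least $2c-Cc^2$. Take $c=1/C$. $\square$

The second estimate is Nash's entropy argument [19], with the constants recorded.

**Lemma 3.6.** Fix $(\tau_0,z_0)\in Q$. Let $G$ be the fundamental solution of $G_s=(a(\tau_0-s,z)G_z)_z$ with pole at $(0,z_0)$, and put $I(s):=\int aG_z^2/G\,dz$. For $0<s\le s'\le\tau_0$,

$$\int_s^{s'}I\le\frac12\log\frac{s'}s+C\log\Gamma,\qquad\int_0^s\sqrt I+\int|z-z_0|G(s,z)\,dz\le C\sqrt{s\log\Gamma}.$$

*Proof.* Suppose first that $a$ is smooth. Put $\mathcal N:=-\int G\log G$ and $M:=\int|z-z_0|G$. Then $\mathcal N'=I$ and $M'\le K\sqrt I$. Also $e^{\mathcal N}\le2eM$, since the Laplace density maximizes entropy for given $M$.

Nash's bound states that $G\le C(s\inf a)^{-1/2}$ with an absolute constant. So $\mathcal R:=\mathcal N+\log(C\Gamma/\sqrt s)$ is non-negative. Using $I=\mathcal R'+1/(2s)$ and integrating by parts,

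$$M(s)\le\frac K2\int_0^s\left(\sqrt r\,I(r)+\frac1{\sqrt r}\right)dr\le\frac K2\sqrt s\,(\mathcal R(s)+3).$$

Thus $e^{\mathcal R}\le C\Gamma(\mathcal R+3)$, whence $\mathcal R\le C\log\Gamma$. This proves the first inequality. It extends to general $a$ by mollification and lower semicontinuity. The second follows from the Cauchy–Schwarz inequality on dyadic intervals and from $M(s)\le K\int_0^s\sqrt I$. $\square$

Now let $f^y:=\mathcal TF(y,\cdot)$ and $p:=f_z$. Every $\partial_y^jp$ is a weak solution of

$$w_\tau=(aw_z+bw)_z.\tag{9}$$

Define functions of $(\tau,z)$ by restriction to the diagonal:

$$(V,\ V_1,\ V_2,\ P,\ P_1,\ S):=(f,\ f_y,\ f_{yy},\ p,\ p_y,\ p-p_z)\big|_{y=z},\qquad k:=P+2P_1+V_2.$$

The ratio $S/P$ is the effective relative risk aversion. The chain rule and (8) give

$$V_\tau=\pi P-aS,\qquad P_z=P+P_1-S,\qquad S=k-V_{zz}=(V-V_z+2V_1)_z-V_1-V_2.\tag{10}$$

For Hölder continuous $\pi$, Lemma 3.5 and (7) give

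$$P\ge\Gamma^{-\delta}/C,\qquad|\partial_y^jp|\le C\Gamma^\delta e^{\kappa|z-y|}\quad(j\le4).\tag{11}$$

Let $H(P,S):=\max_{1/\Gamma\le u\le K}(uP-\frac12u^2S)$. For $P>0$ the maximizer $u$ is unique. It is the reciprocal of the projection of $S/P$ onto $[1/K,\Gamma]$, and $\nabla H=(u,-u^2/2)$ is locally Lipschitz.

We call a continuous $\pi:Q\to[1/\Gamma,K]$ a *$\Gamma$-solution* if $V$ and all $f^y$ are continuous on $Q$ and $C^{1,2}$ for $\tau>0$, and $\pi$ attains the maximum in $H(P,S)$ for $\tau>0$. As in [16], we construct it through a scalar Bellman equation. Here, however, the free terms contain derivatives of $f$, which we control through (9).

**Proposition 3.7.** There is exactly one $\Gamma$-solution. For it, $\pi,P,S\in C^\beta$ for some $\beta>0$, the derivative $S_z$ is bounded and continuous, and $\pi$ is Lipschitz in $z$.

*Proof. Existence.* Let $\pi$ be Hölder continuous. By (9), (11) and the De Giorgi–Nash estimate [12, Theorem III.10.1], the functions $\partial_y^jp$ satisfy a Hölder bound near the diagonal that does not depend on $\pi$. By (11) and the Markov property, so do the functions $\partial_y^jf$. Hence $\|P\|_\beta+\|k\|_\beta\le C_\Gamma$ for some $\beta\in(0,1/2)$ independent of $\pi$.

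We use the Schauder theory of uniformly parabolic Bellman equations [14, Chapter XIV], [23]. If $\beta$ is small enough in terms of $\Gamma$ and $K$, then for $P,k\in C^\beta$ the problem

$$Y_\tau=H(P,k-Y_{zz}),\qquad Y(0,\cdot)=0\tag{12}$$

has a unique bounded classical solution, and $\|Y\|_{2+\beta}\le C_\Gamma(\|P\|_\beta+\|k\|_\beta)$.

Let $\pi'$ be the maximizer in (12). Then $\|\pi'\|_\beta\le C_\Gamma$. The controls satisfying this bound form a convex set, which is compact under locally uniform convergence. The map $\pi\mapsto\pi'$ is continuous on this set, by the Schauder bounds and uniqueness for (8) and (12). The Schauder–Tychonoff theorem gives a fixed point. At a fixed point, both $Y$ and $V$ are bounded solutions of $w_\tau=aw_{zz}+\pi P-ak$ with zero initial data. Thus $Y=V$ and $\pi$ is a $\Gamma$-solution.

*Regularity.* The Schauder estimates for (8) give $P_z,k_z\in C^\beta$. By (12), the difference quotients of $V$ in $z$ solve linear equations whose coefficients and free terms are bounded in $C^\beta$. Hence $V_z\in C^{2+\beta}$, which gives the stated regularity.

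*Uniqueness.* Take any $\Gamma$-solution and approximate it locally uniformly by Hölder continuous controls. The corresponding laws converge [21, Theorem 11.1.4], so (11) and the Hölder bounds above remain valid. Taylor expansion in $y$ gives $S=k-V_{zz}$. Hence $V$ solves (12), and the $\Gamma$-solution is a fixed point.

Suppose that two fixed points agree up to time $\tau_1\ge0$. Write $\Delta$ for the difference of corresponding quantities, and take all norms over times up to $\tau_1+h$. Linearizing (12) gives

$$\|\Delta\pi\|_\infty\le C_\Gamma(\|\Delta P\|_\beta+\|\Delta k\|_\beta).$$

Each $\Delta\partial_y^jf$ solves (8) with zero initial data and a free term bounded by $C_\Gamma\|\Delta\pi\|_\infty e^{\kappa|z-y|}$. The local Sobolev estimates [12, Chapter IV] bound the $C^{1/2}$ norms of $\Delta P$ and $\Delta k$ by $C_\Gamma\|\Delta\pi\|_\infty$. These functions vanish up to $\tau_1$, so

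$$\|\Delta P\|_\beta+\|\Delta k\|_\beta\le C_\Gamma h^{(1/2-\beta)/2}\|\Delta\pi\|_\infty.$$

Thus $\Delta\pi=0$ for a small $h$ that does not depend on $\tau_1$, and we iterate. $\square$

The next proposition is the central estimate. It rests on the fact that $S$ solves a divergence form equation driven by solutions of (9). A related cancellation appears as a nilpotence identity in the discrete-time analysis of [6].

**Proposition 3.8.** If the $\Gamma$-solution satisfies $|S|\le\Gamma P$ for $\tau\le\tau_0$, then $|S|\le C\Gamma^{3/4}P$ at time $\tau_0$.

*Proof.* Fix $z_0$ and let $G$ and $I$ be as in Lemma 3.6. Functions integrated against $G(s,\cdot)$ are evaluated at time $\tau_0-s$. Put

$$\chi:=\frac1{\cosh((\kappa+1)(z-y))},\qquad\Phi:=(\chi\,\partial_y^jp)_{j=0}^3,\qquad\mathcal E^2:=a\|\Phi_z\|^2+\|\Phi\|^2.$$

Here $\Phi(\tau,z)$ is regarded as an element of $L^2(dy;\mathbb R^4)$. By (11), $\|\Phi\|\le C\Gamma^\delta$.

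*Step 1: an equation for $S$.* Since $V_\tau=H(P,S)$, we have $V_{\tau z}=\pi P_z-aS_z$. By (10),

$$V_\tau-V_{\tau z}=aS_z-aS+\pi S-\pi P_1.$$

The hypothesis $S\le\Gamma P$ gives $\pi S=P-(P-KS)^+$. Differentiating the last identity of (10) in $\tau$, and using $P_z=P+P_1-S$ again, we obtain in the weak sense

$$S_\tau=(aS_z)_z+\mathcal A_z+\mathcal B-S,\tag{13}$$

where

$$\mathcal A:=2V_{1,\tau}-aS-\pi P_1-(P-KS)^+,\qquad\mathcal B:=P+P_1-V_{1,\tau}-V_{2,\tau}.$$

Sobolev's inequality in $y$ gives $|\partial_y^jp|+\sqrt a\,|\partial_y^jp_z|\le C\mathcal E$ on the diagonal for $j\le2$. There we also have $V_{j,\tau}=a\partial_y^jp_z+b\partial_y^jp$. Moreover $\pi=K$ wherever $P>KS$. It follows that $|\mathcal A|\le C\sqrt a\,\mathcal E$ and $|\mathcal B|\le C\mathcal E$.

The initial value $S(0,z)=R(z,z)$ is bounded. Testing (13) against $e^\tau G$ therefore yields

$$|S(\tau_0,z_0)|\le C+C\int_0^{\tau_0}\!\!\int\mathcal E\left(\sqrt a\,|G_z|+G\right)dz\,ds.\tag{14}$$

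*Step 2: continuity of $\Phi$.* Put $q_j:=\partial_y^jp/\xi_z$, so that

$$\partial_y^jp(\tau,z,y)=P(\tau,z)\,\frac{q_j(\tau,z,y)}{q_0(\tau,z,z)}.$$

The hypothesis and (10) give $|P_z|\le C\Gamma^{1+\delta}$. By (7), Lemma 3.5(ii) applies to $q_j$ with an extra factor $Ce^{\kappa|z_0-y|}$. Lemma 3.5(iii) bounds the denominator from below, and $\partial_yq_0=q_1$. Hence, for $\tau\le\tau_0$,

$$\|\Phi(\tau,z)-\Phi(\tau,z_0)\|\le\exp(C\Gamma^{2\delta})\,|z-z_0|^\alpha.\tag{15}$$

For $|z-z_0|>1$ this follows from the bound on $\|\Phi\|$.

*Step 3: the energy.* The function $\omega:=\chi_z/\chi$ is bounded. By (9),

$$\Phi_\tau=\mathcal J_z-\omega\mathcal J,\qquad\mathcal J:=a\Phi_z+(b-a\omega)\Phi,\qquad|b-a\omega|\le C\sqrt a.$$

Let $c$ be a constant vector with $\|c\|\le C\Gamma^\delta$, and differentiate $\int\|\Phi-c\|^2G\,dz$ in $\tau$. The two terms containing $a\langle\Phi_z,\Phi-c\rangle G_z$ cancel. Young's inequality and $\int\sqrt a\,|G_z|\le\sqrt I$ then give

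$$\frac d{d\tau}\int\|\Phi-c\|^2G\le-\int a\|\Phi_z\|^2G+C\Gamma^{2\delta}(1+\sqrt I).$$

Integrate over $[\tau_0-s,\tau_0]$ with $c=\Phi(\tau_0-s,z_0)$. By Lemma 3.6,

$$v(s):=\int_0^s\!\!\int\mathcal E^2G\le\int\|\Phi(\tau_0-s,z)-c\|^2G(s,z)\,dz+C\Gamma^{2\delta}\sqrt{s\log\Gamma}.$$

We estimate the last integral either by the bound on $\|\Phi\|$, or by (15), Jensen's inequality and Lemma 3.6. This gives

$$v(s)\le C\Gamma^{2\delta}\log\Gamma\qquad\text{and}\qquad v(s)\le\exp(C_1\Gamma^{2\delta})\,s^\alpha.\tag{16}$$

*Step 4: summation.* For $n\ge0$ put $s_n:=\min\{\tau_0,\exp(-(C_1\Gamma^{2\delta}+n)/\alpha)\}$. By (16) and Lemma 3.6,

$$v(s_n)\le e^{-n},\qquad\int_{s_0}^{\tau_0}I\le C\Gamma^{1+4\delta},\qquad\int_{s_{n+1}}^{s_n}I\le C\Gamma^{1+2\delta}.$$

Apply the Cauchy–Schwarz inequality in (14) on $[s_0,\tau_0]$ and on each $[s_{n+1},s_n]$. We obtain

$$|S(\tau_0,z_0)|\le C+C\sqrt{v(\tau_0)}\,\Gamma^{1/2+2\delta}+C\Gamma^{1/2+\delta}\sum_{n\ge0}e^{-n/2}\le C\Gamma^{1/2+3\delta}\sqrt{\log\Gamma}.$$

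The result follows from (11), since $1/2+4\delta<3/4$. $\square$

**Theorem 3.9.** Let Assumption 2.1 hold and let $U=[0,K]$ with $0<K<\infty$. For every $T<\infty$ there is exactly one regular equilibrium with $\inf\hat{\bf u}>0$. It is a classical solution of the extended HJB system, and $\hat{\bf u}$ is Lipschitz in log-wealth.

*Proof.* Choose $\Gamma>\sup|R|$ so large that $C\Gamma^{3/4}<\Gamma$ in Proposition 3.8. For the $\Gamma$-solution, $\sup_z|S/P|$ is continuous in $\tau$ and starts below $\Gamma$. By Proposition 3.8 it never reaches $\Gamma$.

Hence $\pi$ maximizes $uP-\frac12u^2S$ over all of $[0,K]$, which is (5). The control is admissible because it is bounded and Lipschitz in $z$. By Remark 3.3 it is a regular equilibrium.

By the same remark, any regular equilibrium with $\inf\hat{\bf u}>0$ is a $\Gamma$-solution for all large $\Gamma$. Uniqueness now follows from Proposition 3.7. $\square$

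**Corollary 3.10.** Let Assumption 2.1 hold with $\inf R>0$, and let leverage be unrestricted. There is $T^*\in(0,\infty]$ such that a regular equilibrium with $0<\inf\hat{\bf u}\le\sup\hat{\bf u}<\infty$ exists if and only if $T<T^*$. It is unique in this class. If $T^*<\infty$, then $\sup\hat{\bf u}\to\infty$ as $T\nearrow T^*$.

*Proof.* By uniqueness, Theorem 3.9 defines a control $\pi^K(\tau,z)$ for all $\tau\ge0$. Let $T_K\le\infty$ be the first $\tau$ at which $\sup_z\pi^K=K$. It is positive when $K>1/\inf R$.

Before $T_K$, the control $\pi^K=P/S$ maximizes $uP-\frac12u^2S$ over $\mathbb R$. It is then an equilibrium for every larger control set, so it agrees with $\pi^{K'}$ for $K'>K$. Conversely, an equilibrium in the stated class equals $\pi^K$ for every $K>\sup\hat{\bf u}$. The assertions follow with $T^*:=\lim_{K\to\infty}T_K$. $\square$

### 3.2 An example without a continuous equilibrium

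In this section leverage is unrestricted. We return to wealth $x$ as the state, but keep the time to maturity $\tau$.

Let $F_*(x)$ satisfy Assumption 2.1 with $\inf R>0$; an example is $F_*=\log$. Normalize it by $F_*(1)=0$ and $F_*'(1)=1$. Fix $\eta>0$ and let $\varepsilon>0$ be small. Define $x_\pm$ by $F_*(x_\pm)=\pm\varepsilon$, so that $x_\pm=1\pm\varepsilon+O(\varepsilon^2)$.

Let $\langle r\rangle$ be a smooth convex function equal to $|r|$ for $|r|\ge\varepsilon^2$. Let $\ell$ be a smooth non-decreasing function going from $0$ to $1$, with $\ell'$ compactly supported in $(x_-,x_+)$. Put

$$\begin{aligned}
F_0&:=F_*\cosh\eta-\langle F_*+\varepsilon\rangle\sinh\eta,&\qquad F_\lambda&:=(1-\lambda)F_0+\lambda F_1,\\
F_1&:=F_*\cosh\eta-\langle F_*-\varepsilon\rangle\sinh\eta,&F(y,x)&:=F_{\ell(y)}(x).
\end{aligned}\tag{17}$$

For $\lambda\in[0,1]$, $F_\lambda$ is an increasing concave function of $F_*$. Up to an error $O(\varepsilon^2)$, it is piecewise linear in $F_*$ with kinks at $x_\pm$ and successive slopes

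$$e^\eta,\qquad m_\lambda:=(1-\lambda)e^{-\eta}+\lambda e^\eta,\qquad e^{-\eta}.$$

Thus $F$ satisfies Assumption 2.1, and every $F(y,\cdot)$ is at least as risk averse as $F_*$.

**In Lemmas 3.11–3.14 we suppose that a continuous equilibrium exists.** Let $f_\lambda(\tau,x)$ be the expectation of $F_\lambda(X_T)$ under it, and put $g:=f_1-f_0$. Then $V=f_0+\ell g$ and $|g|\le C\varepsilon$.

Constants now depend only on $F_*$ and $\eta$. Asymptotic statements as $\varepsilon\to0$ are uniform over equilibria. We put $L:=\log(1/\varepsilon)$ and $\tau(r):=r^2/(2L)$. For bounded $r$ and small $\varepsilon$ we have $\tau(r)\le T$.

**Lemma 3.11.** $V$ is non-decreasing in $\tau$. If $\Delta$ denotes the increment from $x$ to $x'>x$ at a fixed time, then

$$0\le\Delta g\le e^{2\eta}\Delta f_0,\qquad f_0(\tau,x)\,\Delta g\le C_0\varepsilon\,\Delta f_0.\tag{18}$$

*Proof.* With ${\bf u}=0$, condition (3) says that the continuous function $V$ has non-positive upper right derivative in calendar time. This proves the first claim.

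At $\tau=0$ the first two inequalities in (18) follow from (17). At that time $\Delta g>0$ forces $F_*(x)<2\varepsilon$, and hence $F_0(x)\le C\varepsilon$. So at $\tau=0$ we also have

$$C\varepsilon\,\Delta f_0-\left[f_0(\tau,x)\Delta g-g(\tau,x)\Delta f_0\right]\ge0.$$

The bracket equals the determinant $f_0(\tau,x)g(\tau,x')-g(\tau,x)f_0(\tau,x')$. By Lemma 3.4 all these inequalities persist for $\tau>0$. Finally use $|g|\le C\varepsilon$. $\square$

In particular $f_\lambda(\tau,x)\ge F(x,x)-C\varepsilon$, so Lemma 3.2 is available.

The next lemma uses that leverage is unrestricted: no self can be locally risk loving at her own wealth.

**Lemma 3.12.** Let $\tau_0>0$ and $\vartheta>0$. Suppose that $\Delta g\le\vartheta\Delta f_0$ on $[x_-,x_+]$ for all times near $\tau_0$. Then, at time $\tau_0$ and for $x_1<x_-<x_2$,

$$\frac{f_0(x_2)-f_0(x_-)}{x_2-x_-}\le e^{2\vartheta}\,\frac{f_0(x_-)-f_0(x_1)}{x_--x_1}.\tag{19}$$

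*Proof.* Define $\Lambda\in C^2$ by $\Lambda''=\ell''g(\tau_0,\cdot)$ and $\Lambda=0$ on $(0,x_-]$. Since $g$ is non-decreasing in $x$, integration by parts gives $\Lambda'\le\ell'g(\tau_0,\cdot)$.

Put $w:=V-\Lambda$. At time $\tau_0$, the function $w-f_0$ is non-decreasing and vanishes on $(0,x_-]$. It therefore suffices to show that $w(\tau_0,\cdot)$ is a concave function of $s(x):=\int_0^xe^{2\vartheta\ell}$.

Suppose not. Then on some compact interval $\mathcal I$ it falls below its chord in the variable $s$. The chord has positive slope, because $w(\tau_0,\cdot)$ is non-decreasing. Adding a small multiple of $s^2$ to the chord gives a function $\varphi$ with

$$\varphi'>0,\qquad\varphi''-2\vartheta\ell'\varphi'\ge c>0\quad\text{on }\mathcal I,$$

such that $w(\tau_0,\cdot)-\varphi$ attains its minimum over $\mathcal I$ only at interior points.

Let $(\tau_n,x_n)$ minimize $w-\varphi+n(\tau_0-\tau)$ over $[0,\tau_0]\times\mathcal I$. Then $\tau_n\to\tau_0$, and $x_n$ is interior for large $n$. Fix such an $n$. For small $h\ge0$ and small $k$ put

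$$\gamma(h,k):=f_{\ell(x_n)}(\tau_n-h,x_n+k),\qquad l(k):=\ell(x_n+k)-\ell(x_n),$$

$$\psi(h,k):=\gamma(0,0)-nh+(\varphi+\Lambda)(x_n+k)-(\varphi+\Lambda)(x_n)-l(k)\,g(\tau_n-h,x_n).$$

By the hypothesis, there is $\theta=\theta(h,k)\in[0,\vartheta]$ with

$$V(\tau_n-h,x_n+k)=\gamma(h,k)+l\,g(\tau_n-h,x_n)+\theta l\,\big(\gamma(h,k)-\gamma(h,0)\big).$$

If $x_n$ lies outside the support of $\ell'$, this is trivial because $l=0$. Minimality now gives

$$(1+\theta l)\big(\gamma(h,k)-\gamma(h,0)\big)\ge\psi(h,k)-\gamma(h,0).$$

Minimality and Lemma 3.11 also give $-nh\le\gamma(h,0)-\gamma(0,0)\le0$. Expand

$$\psi=\gamma(0,0)-nh+c_1(h)k+\tfrac12c_2k^2+o(k^2).$$

It follows that

$$\gamma\ge\psi-\frac{\theta l}{1+\theta l}\big(\psi-\gamma(h,0)\big)\ge\psi-\vartheta\ell'(x_n)\,c_1(0)^+k^2+o(h+k^2).$$

Lemma 3.2 with $u\to\infty$ yields $c_2\le2\vartheta\ell'(x_n)c_1(0)^+$.

On the other hand, as $n\to\infty$ with $\varepsilon$ fixed, the choice of $\Lambda$ gives $c_2=\varphi''(x_n)+o(1)$ and $c_1(0)\le\varphi'(x_n)+o(1)$. This contradicts the choice of $\varphi$. $\square$

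As the horizon grows, the opportunity to invest raises the slope to the right of the kinks and lowers the slope to the left. This conflicts with (19).

**Lemma 3.13.** Fix $M,\vartheta,\bar r>0$ independently of $\varepsilon$. Suppose that the hypothesis of Lemma 3.12 holds at $\tau_0=\tau(r)$, where $0<r\le\bar r$, and that $f_0(\tau_0,x_-)\le M\varepsilon$. Then $r\le\eta+\vartheta+o(1)$.

*Proof.* Let $\mathsf N$ be the standard normal distribution function and put $B(\tau,\zeta):=\mathsf N(\mathsf N^{-1}(\zeta)+\sqrt\tau)$. This is the value function for reaching a goal by a deadline [4, 11]. Direct differentiation gives, for $\tau>0$ and $0<\zeta<1$,

$$B_\zeta=e^{-\sqrt\tau\,\mathsf N^{-1}(\zeta)-\tau/2},\qquad B_{\zeta\zeta}<0,\qquad B_\tau=\max_{u\ge0}\left(uB_\zeta+\tfrac12u^2B_{\zeta\zeta}\right).$$

We claim that, on any interval $[x',x'']$ disjoint from $(x_-,x_+)$,

$$V(\tau,x)\ge V(0,x')+\big(V(0,x'')-V(0,x')\big)\,B\!\left(\tau,\frac{x-x'}{x''-x'}\right).\tag{20}$$

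This holds at $\tau=0$ by concavity, and at the endpoints by Lemma 3.11. Call the right side $\psi$. If (20) failed, then for small $c>0$ the function $V-\psi+c\tau$ would have a negative minimum at a point with $\tau>0$ and $x'<x<x''$. Near that point $\ell$ is constant, so $f^x=V$. Lemma 3.2 and the equation for $B$ would give $c\le0$. This proves (20).

Apply (20) on $[x_+,x_++1/L]$ at $x_2:=x_++\varepsilon L$, and on $[x_--1/L,x_-]$ at $x_1:=x_--\varepsilon L$. For $\zeta=\varepsilon L^2$ we have $\mathsf N^{-1}(\zeta)\sim-\sqrt{2L}$. Concavity of $B$ therefore gives

$$B(\tau_0,\zeta)\ge\zeta\,(e^r+o(1)),\qquad1-B(\tau_0,1-\zeta)\le\zeta\,(e^{-r}+o(1)).$$

The chord slopes of $V(0,\cdot)$ on the two intervals tend to $e^{-\eta}$ and $e^\eta$, respectively. Since $|V-f_0|\le C\varepsilon$,

$$f_0(\tau_0,x_2)\ge\varepsilon L\,(e^{r-\eta}+o(1)),\qquad f_0(\tau_0,x_1)\ge-\varepsilon L\,(e^{\eta-r}+o(1)).$$

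Now (19) gives $e^{r-\eta}\le e^{2\vartheta+\eta-r}+o(1)$. $\square$

Lemma 3.13 singles out the value $r=\eta$. The last lemma shows that the selves at the kinks gain almost nothing until well after that value.

**Lemma 3.14.** For small $\varepsilon$ we have $f_0(\tau(3\eta/2),x_-)<0$.

*Proof.* Put $E_\lambda:=(f_\lambda-F_\lambda)/\varepsilon$, which is affine in $\lambda$. Start the equilibrium wealth at $x$ with time to maturity $\tau$, and restart the clock at $0$. Let $Z_s:=e^{-W_s-s/2}$.

The process $ZX$ is a non-negative local martingale. As in the duality method [7], for every $p>0$ and every stopping time $\varrho\le\tau$ we therefore have

$$\varepsilon E_\lambda(\tau,x)\le\mathbb E\left[f_\lambda(\tau-\varrho,X_\varrho)-F_\lambda(x)-pZ_\varrho(X_\varrho-x)\right].\tag{21}$$

Put $p_\pm:=e^{\pm3\eta/4}$. Choose $c\in(0,1/2)$ such that $m_\lambda\ge p_++c$ for $\lambda\ge1-c$, and $m_\lambda\le p_--c$ for $\lambda\le c$. Let $\tau'\le\tau(3\eta/2)$ be maximal with the property that $\max_\lambda E_\lambda(\tau,1)\le c$ for all $\tau\le\tau'$. Below we take $\tau\le\tau'$, so that $\mathbb E|Z_\varrho-1|=o(1)$.

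Apply (21) with $x=x_+$, $p=p_+$ and $\lambda\ge1-c$, stopping when wealth reaches $1$ or at maturity. On $\{X_\varrho\le x_+\}$ the integrand is at most

$$(m_\lambda-p_+)(X_\varrho-x_+)+c\varepsilon\mathbf 1_{\{X_\varrho=1\}}+C\varepsilon\big(\varepsilon+|Z_\varrho-1|\big)\le C\varepsilon\big(\varepsilon+|Z_\varrho-1|\big).$$

On $\{X_\varrho>x_+\}$ we have $\varrho=\tau$. Up to $O(\varepsilon^2)$ the integrand is then

$$e^{-\eta}\big(F_*(X_\tau)-F_*(x_+)\big)-p_+Z_\tau(X_\tau-x_+).$$

This is at most $C(Z_\tau^N+Z_\tau^{-N})$ for some $N$, because the relative risk aversion of $F_*$ has a positive lower bound. By concavity it is non-positive unless $\log Z_\tau<-7\eta/4+o(1)$. Since $\tau\le\tau(3\eta/2)$, that event has probability at most $\varepsilon^{49/36+o(1)}$. By Hölder's inequality it contributes $o(\varepsilon)$. Thus

$$E_\lambda(\tau,x_+)\le o(1)\quad\text{for }\lambda\ge1-c.$$

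The same argument applies at $x_-$ with $p=p_-$ and $\lambda\le c$. The exceptional event is now $\log Z_\tau>7\eta/4+o(1)$, and we obtain $E_\lambda(\tau,x_-)\le o(1)$.

Lemma 3.11 gives $E_1(\tau,x_+)\ge0$ and $E_0(\tau,x_-)\ge0$. Since $E_\lambda$ is affine in $\lambda$, it follows that

$$E_\lambda(\tau,x_\pm)\le o(1)\quad\text{for all }\lambda\in[0,1].\tag{22}$$

Finally apply (21) with $x=1$ and $p=m_\lambda$, stopping on leaving $(x_-,x_+)$ or at maturity. By (22) the integrand is at most $o(\varepsilon)+C\varepsilon|Z_\varrho-1|$. Hence $\max_\lambda E_\lambda(\tau,1)\le o(1)<c$ for all $\tau\le\tau'$.

By continuity, $\tau'=\tau(3\eta/2)$. The lemma follows from (22) and $F_0(x_-)\le-\varepsilon$. $\square$

**Theorem 3.15.** Let leverage be unrestricted, and let $F_*(x)$ satisfy Assumption 2.1 with $\inf R>0$. For every $\eta>0$ and $T>0$ there is an $F$ satisfying Assumption 2.1 such that:

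(i) $e^{-\eta}\le F_x(y,x)/F_*'(x)\le e^\eta$, and every $F(y,\cdot)$ is at least as risk averse as $F_*$;

(ii) problem (1) has no continuous equilibrium, and in particular no regular one.

*Proof.* Take $F$ as in (17), so that (i) holds. Suppose that a continuous equilibrium exists for arbitrarily small $\varepsilon$. Put $M:=8C_0/\eta$ and $\bar r:=2\eta+e^{2\eta}$.

By (18), the hypothesis of Lemma 3.12 always holds with $\vartheta=e^{2\eta}$. Since $\bar r>\eta+e^{2\eta}$, Lemma 3.13 forces $f_0(\tau(\bar r),x_-)>M\varepsilon$ for small $\varepsilon$. By Lemma 3.14 and continuity, there is $r\in(3\eta/2,\bar r)$ with

$$f_0(\tau(r),x_-)=M\varepsilon.$$

At nearby times $f_0\ge M\varepsilon/2$ on $[x_-,x_+]$. The last inequality of (18) then gives the hypothesis of Lemma 3.12 with $\vartheta=\eta/4$. Lemma 3.13 yields $r\le5\eta/4+o(1)$, which contradicts $r>3\eta/2$. $\square$

**Remark 3.16.** The proof uses only constant non-negative deviations in (3). It assumes neither continuity nor boundedness of the equilibrium control.

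For this $F$, Corollary 3.10 gives $0<T^*\le T$. A regular equilibrium thus exists for short horizons, and its maximal leverage tends to infinity at a finite horizon. Every $K$ gives a regular equilibrium on $[0,T]$ by Theorem 3.9, but $\sup\hat{\bf u}=K$ however large $K$ is.

### 3.3 A more general problem

Suppose there are several stocks, with constant invertible volatility matrix and market price of risk $\theta\ne0$. If $v$ is the volatility vector of the portfolio, then $dX_s=X_s\,v\cdot(\theta\,ds+dW_s)$. Rescale so that $|\theta|=1$.

Under the constraint $|v|\le K$, the control $v=\hat{\bf u}\,\theta$, with $\hat{\bf u}$ from Theorem 3.9, is a regular equilibrium. Indeed $P>0$, so for given $|v|$ the expression $(v\cdot\theta)P-\frac12|v|^2S$ is largest in the direction $\theta$. Remark 3.3 then applies.

Without a constraint, Theorem 3.15 holds with the same proof. Wealth is still one-dimensional, deviations are taken along $\theta$, and $Z_s=e^{-\theta\cdot W_s-s/2}$.

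For general background on the parabolic estimates used above, see [9, 10].
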